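# Four $n$ Suffice: An Asymptotically Sharp Tree Threshold for Network Creation with Nonuniform Interests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network creation game of Fabrikant et al., $n$ agents buy edges at price $\alpha$ and pay the sum of their distances to the other agents. The tree conjecture asserts that all Nash equilibria are trees when $\alpha>n$, and Dippel and Vetta proved this for $\alpha>2n$. We determine the tree threshold, up to $O(\sqrt n)$, for the general game in which every agent has its own nondecreasing concave distance cost, of slope at most one, for every other agent. If all prices exceed $4n$, then every equilibrium is a forest, even if agents may only delete one edge or move its endpoint by one step. Conversely, Nash equilibria with cycles exist at price $4n-20\sqrt n$, already when agents pay only for the distances to their friends.

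For symmetric traffic weights in $[0,1]$ and $4n<\alpha\le n^2$, we deduce that the worst-case price of anarchy is $\Theta(1+\log(n^2/\alpha))$. In the classical game, every greedy equilibrium is a tree when $\alpha>4n$, and we show that this fails at $\alpha=1.98n$ for all large $n$.

## 1 Introduction

An edge on a cycle is not needed for connectivity, so a selfish agent pays for it only if it saves enough distance. The price at which such edges disappear is a basic parameter of a network formation model. It has been studied for twenty years in the model where all agents are alike. This paper locates it when the agents have different interests.

### 1.1 The Network Creation Game

Let $V$ be a set of $n$ vertices (agents). Each $u\in V$ buys a set $E_u$ of incident edges at price $\alpha_u>0$ each. The purchased edges form an undirected graph $G$, and the cost of $u$ is
$$c_u=\alpha_u|E_u|+\sum_{y\ne u}f_{uy}\big(d_G(u,y)\big).$$
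In the **general game**, each $f_{uy}$ is a nondecreasing concave real function on the positive integers, with $f_{uy}(2)-f_{uy}(1)\le1$. The last condition fixes the unit of cost. The value $f_{uy}(\infty)$ may be finite or $+\infty$. Several standard models are special cases.

- The **classical game** [FLM03] has $f_{uy}(d)=d$ and a common price $\alpha$.
- The **weighted game** (see [AEE14]) has a common price and $f_{uy}(d)=w_{uy}d$, where $w_{uy}\in[0,1]$ and $f_{uy}(\infty)=\infty$. If the weights are symmetric and lie in $\{0,1\}$, we call it the **friendship game**, following Halevi and Mansour [HM07].
- In the **two-way flow model with decay** of Bala and Goyal [BG00], an agent at distance $d$ yields a benefit $\delta^d$, where $0<\delta<1$. Rescaling gives $f_{uy}(d)=-\delta^{d-1}/(1-\delta)$.

We consider only strategy profiles in which all costs are finite. A profile is a *Nash equilibrium* if no vertex can lower its cost by changing the set of edges it buys. It is a *greedy equilibrium* [Len12] if no vertex can do so by adding, deleting or swapping one edge.

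We need even less stability. The buyer $u$ of an edge $uv$ *slides* it by replacing it with $uz$, where $z\ne u$ is a neighbour of $v$. A profile is **locally stable** if no vertex gains by deleting or sliding one of its edges. Nash equilibria and greedy equilibria are locally stable.

### 1.2 The Tree Conjecture

Fabrikant et al. [FLM03] showed that equilibrium trees in the classical game cost at most five times the optimum. Their tree conjecture, in its revised form, says that every Nash equilibrium is a tree when $\alpha>n$. Cycles can occur at $\alpha=n-3$ [MMM15].

Albers et al. [AEE14] proved the tree property for $\alpha\ge12n\lceil\log n\rceil$, and Mihalák and Schlegel [MS13] obtained the first linear bound, $273n$. The coefficient then fell to $65$ [MMM15], $17$ [AM17], $4$ [BL20], $3$ [DV22] and $2$ [DV24]. For certain sublinear prices, in contrast, the price of anarchy is unbounded [ABGL26].

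The proofs in [BL20, DV22, DV24] let a vertex sell several edges, connect to a well-placed vertex, and compare the two connection costs. This move is unavailable in a greedy equilibrium. Moreover, the comparison breaks down when the two vertices want to reach different agents.

In the general game, deleting an edge of a cycle gives an immediate threshold of $n^2$. We know of no earlier subquadratic bound in this generality, nor of a linear bound for greedy equilibria. Acyclic equilibria under small decay are studied by De Jaegher and Kamphorst [DK15].

### 1.3 Our Contribution

Our main result is a linear threshold for the general game.

**Theorem 1.** *In the general game, if $\alpha_u>4n$ for every $u$, then every locally stable graph is a forest.*

The constant $4$ is optimal, even for Nash equilibria.

**Theorem 2.** *If $n\ge81$ and $12\sqrt n\le\alpha\le4n-20\sqrt n$, then some friendship game with $n$ agents and price $\alpha$ has a Nash equilibrium containing a cycle.*

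For example, Theorem 1 shows that all Nash networks of the two-way flow model are acyclic once a link costs more than $4n\delta(1-\delta)$. It also yields a tight efficiency bound. Recall that the *price of anarchy* is the largest ratio between the total cost of a Nash equilibrium and the minimum total cost.

**Theorem 3.** *Let $4n<\alpha\le n^2$. Every weighted game with symmetric weights has price of anarchy at most $5+4\ln(n^2/\alpha)$. In the worst case over such weights, this is tight up to a constant factor.*

In the classical game, Lenzner [Len12] proved that a tree in greedy equilibrium is a Nash equilibrium. By Theorem 1, therefore, greedy and Nash equilibria coincide when $\alpha>4n$. The greedy analogue of the tree conjecture, however, is false.

**Theorem 4.** *For all sufficiently large $n$ and $\frac43n\le\alpha\le1.98n$, the classical game has a greedy equilibrium containing a cycle.*

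We do not settle the tree conjecture for Nash equilibria of the classical game, where the bound of [DV24] is stronger than Theorem 1. Theorem 4 shows that single-edge deviations alone cannot improve their bound by more than one percent.

The proof of Theorem 1 starts from the degree-two lemma of Dippel and Vetta [DV24], which they singled out as a promising tool. We combine it with a sweep argument. Grow a ball around a destination $x$. The extra distance to $x$ caused by deleting an edge is at most twice the time for which that edge is a bridge of the ball. In a suitably chosen part of the graph, the relevant bridges are never more numerous than the points on the boundary of the ball. Integrating over time shows that an average edge saves only a constant distance to $x$. The argument treats each destination separately, so the agents need not agree on which destinations matter.

### 1.4 Overview of Paper

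Section 2 describes the structure of a biconnected component and introduces the growing balls. Section 3 gives the two deviation bounds and the sweep argument. Section 4 proves Theorem 1. Section 5 proves Theorems 2, 3 and 4.

## 2 Preliminaries

In Sections 2–4, suppose for a contradiction that $G$ is locally stable, contains a cycle, and has $\alpha:=\min_u\alpha_u>4n$. No edge is bought twice. There is also no triangle, since deleting an edge of a triangle increases each distance by at most one. We orient each edge away from its *buyer* and call its other end its *head*.

### 2.1 Biconnected Components

Fix a biconnected component $H$ containing a cycle. Until Section 5, degrees refer to $H$. For $x\in H$, let $C(x)$ be a shortest cycle of $H$ through $x$, and let $S(x)$ be the component of $x$ in $G-E(H)$. The sets $S(x)$ are disjoint, and every path from $H$ to $S(x)$ passes through $x$.

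The *weight* of $x$ is $s(x)=|S(x)|$. The weight of a set is the sum of the weights of its vertices, so $H$ has weight at most $n$.

For $U\subseteq V(H)$, let $\partial U$ be the set of edges of $H$ with exactly one end in $U$. Every nonempty proper subset has $|\partial U|\ge2$.

If $u$ buys $e=uv\in E(H)$, the **loss** of $e$ towards $x\in H$ is
$$\lambda_x(e)=d_{H-e}(u,x)-d_H(u,x).$$
It is positive exactly when every shortest path from $u$ to $x$ starts with $e$.

### 2.2 Threads

A vertex of degree at least three is a *branch vertex*. A vertex of degree two is **heavy** if it is the head of an edge of $H$. Unless $H$ is a cycle, its edges are partitioned into **threads**: paths between distinct branch vertices whose interior vertices have degree two.

Walk along a thread from one end, and **mark** the first edge that points in the direction of travel, if there is one. The starting vertex is the *anchor* of this edge $e$. Its *offset* $o(e)$ is the number of steps from the anchor to its buyer. Do the same from the other end.

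For a thread $P$, let $|P|$ be its length, $\varphi(P)\in\{1,2\}$ its number of marked edges, and $\eta(P)$ its number of heavy vertices. Square brackets around a statement denote its indicator.

**Lemma 5.** *Every thread $P$ has $|P|\le2\eta(P)+2$. Moreover, for every $x\in H$,*
$$|P|+\sum_e o(e)\le2\varphi(P)+2\eta(P)-1+[x\text{ is interior to }P],$$
*where the sum is over the marked edges $e$ of $P$ with $\lambda_x(e)>0$.*

*Proof.* Let $P=z_0z_1\dots z_k$. Each heavy vertex is the head of at most two edges of $P$, and each end of $P$ is the head of at most one. This gives the first claim.

If $\varphi(P)=1$, then $P$ is a directed path, the offset is zero and $\eta(P)=k-1$. The second claim then reads $k\le2k-1$.

Now let $\varphi(P)=2$, with offsets $i$ from $z_0$ and $j$ from $z_k$. The first $i$ edges point towards $z_0$ and the last $j$ towards $z_k$, so $i\le k-j$. The end $z_0$ is a head only if $i\ge1$, and each of $z_1,\dots,z_{i-1}$ is the head of just one edge. The same applies at the other end. Counting heads again gives
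$$k\le2\eta(P)+(2-i)[i\ge1]+(2-j)[j\ge1].$$
Hence $k+\max(i,j)\le2\eta(P)+3$ and $k+i+j\le2\eta(P)+4$.

It remains to show that at most one marked edge has positive loss when $x$ is not interior to $P$. Suppose $z_iz_{i+1}$ has positive loss. Then every shortest path from $z_i$ to $x$ begins $z_i,z_{i+1},\dots,z_k$. In particular it passes through $z_{k-j}$, which therefore has a shortest path to $x$ avoiding its marked edge $z_{k-j}z_{k-j-1}$. ∎

### 2.3 Growing a Ball

Fix $x\in H$ and regard the edges of $H$ as segments of length one. The *height* $h$ of a point is its distance from $x$. Along an edge $yz$, the height is piecewise linear with slopes $\pm1$, and its maximum is $(h(y)+h(z)+1)/2$.

Let $B_t$ be the set of points of height at most $t$. It is connected. We consider only positive non-integer $t$.

**Lemma 6.** *Suppose $u$ buys $e$ and $h(u)<t<h(u)+\lambda_x(e)/2$. Then $e$ is a bridge of $B_t$ separating $u$ from $x$.*

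*Proof.* Let $T$ be a shortest path tree of $H$ rooted at $x$, and let $T(u)$ be the subtree rooted at $u$. Since $\lambda_x(e)>0$, the edge $e$ joins $u$ to its parent, so it lies in $B_t$.

A path from $u$ to $x$ in $B_t$ avoiding $e$ would contain an edge $yz\neq e$ with $y\in T(u)$ and $z\notin T(u)$. Follow $T$ from $u$ to $y$, cross to $z$, and follow $T$ to $x$. This route avoids $e$ and has length
$$h(y)-h(u)+1+h(z)\le2t-h(u)<h(u)+\lambda_x(e),$$
contrary to the definition of the loss. ∎

## 3 Local Deviation Strategies

We first bound the price of an edge using deletions and slides. We then bound the total loss of the marked edges.

### 3.1 Two Deviation Bounds

**Lemma 7.** *Every edge $e$ of $H$ satisfies $\alpha\le\sum_{x\in H}s(x)\lambda_x(e)$.*

*Proof.* By deleting $e$, its buyer saves at least $\alpha$, and its distance to each vertex of $S(x)$ grows by $\lambda_x(e)$. Each extra unit of distance costs at most one. ∎

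The next lemma is due to Dippel and Vetta [DV24] for the classical game. Their argument extends to concave costs as follows.

**Lemma 8.** *Every heavy vertex $v$ satisfies $\alpha\le2(|C(v)|-3)\,s(v)$.*

*Proof.* Let $u$ buy $uv\in E(H)$, and let $z$ be the other neighbour of $v$ in $H$. Let $Y$ be the set of vertices of $G$ to which $u$ has a shortest path beginning $u,v,z$. Put
$$g=\sum_{y\in Y}\big(f_{uy}(d_G(u,y))-f_{uy}(d_G(u,y)-1)\big).$$
Shortest paths from $u$ to vertices outside $Y\cup S(v)$ avoid $uv$. Sliding $uv$ to $uz$ brings $Y$ one step closer and moves $S(v)$ one step farther away. Local stability gives $g\le s(v)$.

If $u$ instead deletes $uv$, it can use the rest of $C(v)$. Distances to $S(v)$ grow by at most $|C(v)|-2$, and distances to $Y$ by at most $|C(v)|-4$. By concavity,
$$\alpha\le(|C(v)|-2)s(v)+(|C(v)|-4)g\le2(|C(v)|-3)s(v).\qquad∎$$

**Corollary 9.** *$H$ is not a cycle.*

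*Proof.* A cycle of length $L$ has at least $L/2$ heavy vertices. Summing Lemma 8 over them gives $\alpha L/2\le2(L-3)n$, so $\alpha<4n$. ∎

### 3.2 Summing the Losses

Call $U\subseteq V(H)$ *closed* if it contains both neighbours of each of its degree-two vertices. The edges of $H[U]$ then form whole threads. Fix such a set. Let $\tau$ be its number of threads, $\eta$ its number of heavy vertices, and $F$ its set of marked edges.

Fix also a destination $x\in H$, which need not belong to $U$. Heights are still measured in $H$. An edge $e\in F$ with buyer $u$ is **live** at time $t$ if
$$h(u)+o(e)<t<h(u)+\lambda_x(e)/2.$$
Let $M(t)$ be the number of live edges, and let $N(t)$ be the number of points of $H[U]$ at height exactly $t$.

**Lemma 10.**
$$\sum_{e\in F}\lambda_x(e)\le4|F|+4\eta-2\tau+2-2\int_0^\infty\big(N(t)-M(t)\big)\,dt.$$

*Proof.* An edge $e$ of positive loss is live for at least $\lambda_x(e)/2-o(e)$ units of time. Thus
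$$\sum_{e\in F}\lambda_x(e)\le2\sum_{e\in F:\,\lambda_x(e)>0}o(e)+2\int_0^\infty M(t)\,dt.$$
Since the height has slopes $\pm1$, we have $\int N(t)\,dt=\sum_P|P|$, summed over the threads in $U$. Add and subtract twice this quantity, and apply Lemma 5 to each thread. The vertex $x$ is interior to at most one of them. ∎

To use Lemma 10 we need $M(t)\le N(t)$. The obstacle is a small cut. Call a set $X\subseteq V(H)$ a **piece** if it contains a branch vertex and $|\partial X|\le2$.

**Lemma 11.** *If $M(t)\ge1$, then at least one of the following holds.*

1. *$M(t)\le N(t)+|\partial U|-2$.*
2. *There are a live edge $e$, with buyer $u$ and head $v$, and a piece $X\subseteq U\setminus\{v\}$ containing $u$, such that every shortest path from a vertex of $X$ to $x$ uses $e$.*

*Proof.* Write $M=M(t)$. By Lemma 6, deleting the interiors of the live edges splits $B_t$ into $M+1$ components. Let $X_0,\dots,X_M$ be their intersections with $U$, where $X_0$ comes from the component of $x$.

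The set $X_0$ contains the head of some live edge but not its buyer, so $|\partial X_0|\ge2$.

For $i\ge1$, the set $X_i$ contains the buyer, but not the head, of a live edge $e_i$ separating $X_i$ from $x$ in $B_t$. Shortest paths from $X_i$ to $x$ stay in $B_t$, so they all use $e_i$.

We claim that $X_i$ also contains the anchor of $e_i$. The part of the thread between the anchor and the buyer lies in $B_t$, because $e_i$ is live. The other marked edge of the thread can lie in this part only if it has the same buyer as $e_i$. In that case its loss is zero, so it is not live. This proves the claim.

Thus $X_i$ contains a branch vertex for each $i\ge1$. If the second alternative fails, then $|\partial X_i|\ge3$ for all these $i$, and
$$\sum_{i=0}^M|\partial X_i|\ge3M+2.$$

Live edges contribute $2M$ to this sum, and edges of $\partial U$ contribute at most $|\partial U|$. Any other edge of $\partial X_i$ belongs to $H[U]$ and is not contained in $B_t$. Charge it to its first point of height $t$, starting from its end in $X_i$. No point is charged twice: if an edge is charged from both ends, a point of height greater than $t$ separates the two charges. Hence $3M+2\le2M+|\partial U|+N(t)$. ∎

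## 4 Equilibria are Forests for $\alpha>4n$

We first rule out pieces of small weight. The sweep can then be applied to all of $H$.

**Lemma 12.** *Every piece has weight greater than $n/2$.*

*Proof.* Otherwise there is an inclusion-minimal piece $U$ of weight at most $n/2$. It is closed, since a degree-two vertex with a neighbour outside $U$ could be removed without increasing $|\partial U|$. Define $\tau,\eta,F$ as in Section 3.2. As $U$ contains a branch vertex and $|\partial U|\le2$, we have $\tau\ge1$.

Minimality excludes the second alternative of Lemma 11. So $M(t)\le N(t)$ for every destination and every $t$. Summing Lemma 7 over $F$ and applying Lemma 10 gives
$$4n|F|<\alpha|F|\le n\,(4|F|+4\eta-2\tau+2).$$
Therefore
$$\tau\le2\eta.\tag{1}$$

Next we bound $|C(v)|$ for a heavy vertex $v\in U$. Let $Q$ be its thread, with ends $p$ and $q$. Form a multigraph $K$ whose vertices are the branch vertices in $U$ and whose edges are the $\tau-1$ other threads in $U$. Call the edges of $\partial U$ and the two end edges of $Q$ *external*. There are at most four external edges.

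Take any nonempty $Y\subseteq V(K)$, and add the interiors of the threads of $K$ with both ends in $Y$. The resulting subset of $U$ misses $v$, so it is not a piece. Consequently
$$\#\{\text{edges of }K\text{ leaving }Y\}+\#\{\text{external edges at }Y\}\ge3.$$
It follows that $K$ is connected, since two components would need six external edges. Also $K$ has at most one bridge, since the three parts left by deleting two bridges would need $9-4=5$ external edges.

Let $r=d_K(p,q)$. The breadth-first layers from $p$ give $r$ disjoint cuts in $K$, at most one of which is a single edge. Hence $\tau-1\ge2r-1$. A shortest $p$–$q$ path in $K$, together with $Q$, gives a cycle through $v$ made of $r+1$ threads. By Lemma 5 and (1),
$$|C(v)|\le2\eta+2(r+1)\le2\eta+\tau+2\le4\eta+2.$$
Lemma 8 now gives $s(v)\ge\alpha/(8\eta-2)>n/(2\eta)$. There are $\eta\ge1$ heavy vertices in $U$, so its weight exceeds $n/2$. This is a contradiction. ∎

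**Lemma 13.** *Take $U=V(H)$. For every destination $x$ and every $t$ with $M(t)\ge1$, we have $M(t)\le N(t)-2$.*

*Proof.* Otherwise Lemma 11 supplies a live edge $e=uv$ and a piece $X$. Its complement $\overline X$ contains $v$ and $x$. By Lemma 12 there are no two disjoint pieces, so $\overline X$ contains no branch vertex. Since $|\partial\overline X|\le2$, it is a subpath of the interior of the thread $P$ containing $e$.

Write $P=z_0\dots z_k$, with $e$ pointing towards $z_k$. Then $x$ lies on the part of $P$ from $v$ to $z_{k-1}$, so $d_H(z_k,x)\le k-1$.

On the other hand, $z_k\in X$, so a shortest path from $z_k$ to $x$ uses $e$. It must first reach $z_0$ without using an edge of $P$, which takes at least $|C(v)|-k$ steps. Thus $|C(v)|-k+1\le k-1$, that is, $|C(v)|\le2k-2$. In particular $k\ge3$.

The cycle $C(v)$ contains all of $P$, and $P$ has at least $(k-2)/2$ heavy vertices by Lemma 5. By Lemma 8, its interior has weight at least
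$$\frac{k-2}{2}\cdot\frac{\alpha}{2(2k-5)}>\frac n2.$$
The remaining vertices of $H$ form a piece of weight less than $n/2$, contradicting Lemma 12. ∎

*Proof of Theorem 1.* Take $U=V(H)$. By Corollary 9 we have $\tau\ge1$, and by Lemma 13 we always have $M(t)\le N(t)$.

Suppose the destination $x$ is heavy and $0<t<|C(x)|/2$. Then $B_t$ does not contain all of $C(x)$. This is clear for $t<1$. For $t>1$, apply Lemma 6 to an edge with head $x$, whose loss towards $x$ is $|C(x)|-2$.

Hence $C(x)$ has at least two points at height $t$, so $N(t)\ge2$. Together with Lemma 13, this gives $N(t)-M(t)\ge2$ throughout the interval. The integral in Lemma 10 is therefore at least $|C(x)|$. So every $x\in H$ satisfies
$$\sum_{e\in F}\lambda_x(e)+2|C(x)|\,[x\text{ is heavy}]\le4(|F|+\eta).$$

Finally, sum Lemma 7 over the marked edges and Lemma 8 over the heavy vertices:
$$\alpha(|F|+\eta)\le\sum_{x\in H}s(x)\Big(\sum_{e\in F}\lambda_x(e)+2|C(x)|\,[x\text{ is heavy}]\Big)\le4n(|F|+\eta).$$
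This contradicts $\alpha>4n$. ∎

## 5 Sharpness and Consequences

### 5.1 The Constant Four is Optimal

The construction is a cycle on which Lemma 8 is almost tight and exactly half the vertices are heavy.

*Proof of Theorem 2.* Let $k=\lceil\sqrt n\rceil\ge9$ and $b=\lfloor n/k\rfloor-1$. Then $b\le\sqrt n$ and
$$4b(k-3)\ge4(n/k-2)(k-3)\ge4n-20\sqrt n.$$
So $12b\le\alpha\le4b(k-3)$.

For $i\in\mathbb Z_k$, take a star $S_i$ on $b$ vertices whose centre $v_i$ buys all its edges. Add a vertex $u_i$ that buys edges to $v_i$ and $v_{i+1}$. Any remaining vertices are extra leaves, bought by $v_0$ and not counted in $S_0$. Each centre is a friend of its leaves. Each $u_i$ is a friend of every vertex in the two *groups* $S_{i-1}\cup S_i$ and $S_{i+1}\cup S_{i+2}$.

A leaf buys nothing and has connection cost at most $13<\alpha$. A centre must keep the edges to its leaves, and its distances to its other friends sum to $8$. Neither can improve.

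Now consider $u_i$, whose connection cost is $6b-2$ for each group. Buying no edge is infinitely costly. Buying three or more is unprofitable, as $\alpha\ge12b$.

For the other cases, work in the tree $G-u_i$. If two stars have centres at distance $D$, then pairing their vertices shows that the distances from any vertex to their union sum to at least
$$bD+2(b-1).\tag{2}$$

Suppose $u_i$ buys one edge. Apply (2) to $S_i,S_{i+1}$ with $D=2k-2$, and to $S_{i-1},S_{i+2}$ with $D=2k-6$. Including the first step of each route, the connection cost is at least $4bk-4$. This is an increase of at least $4b(k-3)\ge\alpha$.

Suppose $u_i$ buys two edges and has connection cost below $12b-4$. Each group then has a member within distance five of $u_i$, so one of the edges ends within distance four of that group. The groups have diameter four and are $2k-6\ge12$ apart. Hence each group has its own edge, which gives a shortest route to all its members. By (2) with $D=2$, each group costs at least $2b+(4b-2)=6b-2$, a contradiction. ∎

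### 5.2 The Price of Anarchy

*Proof of Theorem 3.* By Theorem 1, a Nash equilibrium is a tree. Root it arbitrarily, and let $a(u,y)$ be the distance from $u$ to the lowest common ancestor of $u$ and $y$. Let $W_j(u)$ be the sum of $w_{uy}$ over those $y$ with $a(u,y)\ge j$. Since $d_G(u,y)=a(u,y)+a(y,u)$ and the weights are symmetric, the total connection cost is $2\sum_u\sum_{j\ge1}W_j(u)$.

An edge from $u$ to its $j$th ancestor would save at least $(j-1)W_j(u)$, so this is at most $\alpha$. It follows that $W_j(u)\le\min(n,2\alpha/j)$ for all $j\ge1$. Therefore
$$\sum_jW_j(u)\le\int_0^n\min(n,2\alpha/t)\,dt\le2\alpha\big(1+\ln(n^2/\alpha)\big).$$
The root contributes nothing. So the total cost is at most $\alpha(n-1)(5+4\ln(n^2/\alpha))$, while every connected graph costs at least $\alpha(n-1)$.

For the lower bound, let $m=\lfloor n/2\rfloor$. Take a path $p_1\dots p_m$ in which each $p_i$ buys the edge to its successor, if any, and an edge to a leaf $q_i$. If $n$ is odd, $p_1$ buys one more leaf. Give the pair $q_i,q_l$ weight $\alpha/(16|i-l|^2)$ if $|i-l|\ge\sqrt\alpha$. All other weights are zero.

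The path vertices have no connection cost and cannot stay connected with fewer edges. Suppose $q_i$ buys an edge to $p_j$ or to a leaf of $p_j$, and put $r=|i-j|$. If $r=0$, nothing is gained. Otherwise the distance to $q_l$ falls by at most $r+1\le2r$, and only if $|i-l|\ge r/2$. The saving is at most
$$2r\cdot2\sum_{t\ge\lceil r/2\rceil}\frac{\alpha}{16t^2}\le\alpha.$$
Several edges save at most the sum of their separate savings. Thus the profile is a Nash equilibrium.

Its total connection cost is at least $\frac{m\alpha}{16}\sum_{\sqrt\alpha\le t\le m/2}1/t$, whereas a star has total cost at most $\alpha n+2n^2\le2\alpha n$. The ratio is $\Omega(\log(n^2/\alpha))$ once $n^2/\alpha$ exceeds an absolute constant. Otherwise the trivial lower bound of one suffices. ∎

### 5.3 Greedy Equilibria with Cycles

Finite geometries have been used to construct equilibria at sublinear prices [AEE14, ABGL26]. We exceed price $n$ by subdividing the incidence graph of a generalized hexagon of order three. This is a $4$-regular bipartite graph $\Gamma$ with $728$ vertices, girth $12$ and diameter $6$ [Ben66].

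Write $d$ for distance in $\Gamma$. From any vertex $z$, the numbers of vertices at distances $0,\dots,6$ are
$$1,\ 4,\ 12,\ 36,\ 108,\ 324,\ 243.\tag{3}$$
A vertex at distance $1,\dots,5$ from $z$ has exactly one neighbour closer to $z$. At distance $6$, all four neighbours are closer.

For an edge $pv$, let $T_p$ be the set of vertices closer to $p$ than to $v$, and define $T_v$ likewise. Each is a ternary tree of depth five with $364$ vertices. The edges between them, other than $pv$, join their leaves.

**Lemma 14.** *Let $R(z)=\sum_{x\in T_p}\max(0,d(z,x)-d(p,x))$. Then $R(z)<R(v)=364$ for every $z\ne v$.*

*Proof.* Consider $x\in T_p$ at depth $i$, with $d(z,x)=i+j$. Denote the contribution of its subtree by $A(j,i)$ if the parent of $x$ is closer to $z$ than $x$ is, and by $B(j,i)$ otherwise. Here $v$ counts as the parent of $p$. Both quantities vanish for $j\le0$. For $j\ge1$, the description of closer neighbours gives
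$$A(j,i)=\begin{cases}j+3A(j,i+1)&\text{if }i+j<6,\\ j+3B(j-2,i+1)&\text{if }i+j=6,\end{cases}$$
$$B(j,i)=j+2A(j,i+1)+B(j-2,i+1)\qquad(i+j\le5).$$
The values are as follows.

| $j$ | $A(j,0),A(j,1),\dots$ | $B(j,0),B(j,1),\dots$ |
|---|---|---|
| 1 | 364, 121, 40, 13, 4, 1 | 243, 81, 27, 9, 3 |
| 2 | 242, 80, 26, 8, 2 | 162, 54, 18, 6 |
| 3 | 363, 120, 39, 12 | 324, 108, 36 |
| 4 | 214, 70, 22 | 198, 66 |
| 5 | 344, 113 | 339 |
| 6 | 204 | |

With $j=d(z,p)$, we have $R(z)=A(j,0)$ for $z\in T_v$ and $R(z)=B(j,0)$ for $z\in T_p$. Only $z=v$ gives $A(1,0)$. ∎

*Proof of Theorem 4.* Call the vertices of $\Gamma$ *hubs*. Subdivide each edge by a *middle vertex*, which buys both halves. Each hub buys edges to $b-1$ leaves. Taking $b$ as large as possible leaves fewer than $728$ vertices, which one hub buys as extra leaves. Thus $n=728b+O(1)$.

Edges to leaves cannot be deleted or swapped without disconnecting the graph. For any other single-edge move, the change in the mover's connection cost is $b$ times the change in its total distance to the hubs, plus $O(1)$.

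*Deletions.* Let $u$ be the middle vertex of $pv$, and let $d'$ denote distance in $\Gamma-pv$. A hub $x$ at depth $j$ in $T_v$ has $d'(p,x)=11-j$. Deleting $uv$ therefore raises the total distance from $u$ to the hubs by
$$2\sum_{j=0}^53^j(11-2j)=1444.$$
Since $1444/728>1.98$, this is unprofitable for large $n$.

*Swaps.* For a hub $z$, put $\Phi(z)=\sum_x\min(d'(p,x),d(z,x))$. As $d'(p,x)\ge6$ on $T_v$, we have $\Phi(z)=\sum_xd(z,x)-R(z)$. By (3) and Lemma 14, $v$ is the unique minimizer of $\Phi$.

The total distance from $u$ to the hubs is currently $728+2\Phi(v)$. Suppose $u$ swaps $uv$ for another edge.

- If the new edge ends at a hub $z\ne v$, the total is at least $728+2\Phi(z)$.
- If it ends at the middle vertex of $yz$, the total is at least $728+\Phi(y)+\Phi(z)$. Indeed, that vertex has distance $d(y,x)+d(z,x)$ to each hub $x$, and $\min(2a,c+c')\ge\min(a,c)+\min(a,c')$.
- If it ends at a leaf of $z$, it is no better than an edge to $z$, and it is strictly worse when $z=v$.

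In each case the total rises by at least one, so the swap is unprofitable for large $n$.

*Additions.* By (3), every hub $y$ has the same value of $\sum_xd_G(y,x)$, summed over the hubs $x$, and satisfies $\sum_x|d_G(y,x)-10|=960$. The distance vector of a middle vertex is the average of those of its two hubs. Hence any two non-leaves $y,z$ satisfy
$$\sum_x\max\big(0,d_G(y,x)-d_G(z,x)\big)=\tfrac12\sum_x|d_G(y,x)-d_G(z,x)|\le960.$$
This bounds the saving in hub distances when $y$, or a leaf of $y$, buys an edge to $z$ or to a leaf of $z$. Since $960/728<4/3$, no addition is profitable for large $n$. ∎

## 6 Conclusion

For nondecreasing concave distance costs of slope at most one, the worst-case tree threshold lies between $4n-20\sqrt n$ and $4n$ when $n\ge81$. These bounds hold for Nash equilibria, greedy equilibria and locally stable graphs alike.

Dippel and Vetta [DV24] asked which conditions permit a min-cycle (a cycle containing a shortest path between each pair of its vertices) that is not directed. In the equilibria of Theorems 2 and 4, the edges of every cycle alternate in direction. Such cycles therefore survive almost to $4n$ with nonuniform interests, and almost to $2n$ with uniform interests and single-edge deviations. A proof of the tree conjecture must use both the uniformity of interests and deviations that change several edges.

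It remains open where the threshold for greedy equilibria of the classical game lies between $1.98n$ and $4n$.
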